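# TRADING SECURE COMPUTATION FOR ACCURACY IN THE TWO-SERVER MODEL

Claude

*Autonomous unpublished manuscript*

## Abstract

Two servers can shrink the secure computation behind a private quantile estimate by first revealing differentially private statistics. We ask how much this can save for the exponential mechanism with $d$ candidates, arbitrary additive scores and public offsets. Semi-honest parties may interact and leak freely, subject to information-theoretic differential privacy against a server that colludes with clients. We charge only for the $s$ bits exchanged with an ideal secure computation.

For $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and $0<\delta\le\varepsilon/\sqrt d$, and for every finite score matrix $W$, the optimal worst-case error is $1/\varepsilon$ times the distance, in the factorization norm $\gamma_2$, from $W$ to the matrices of rank about $s$. This holds up to logarithmic factors in error and cost, and an additive $\tilde O(1/\varepsilon+\gamma_2(W)/\sqrt\varepsilon)$. For pure privacy and symmetric convex score sets, we give a similar characterization by shattering, with additive term $\tilde O(1/\varepsilon)$. The lower bounds also bound the number of secure gates and oblivious transfers. The upper bounds concern the input size of the secure computation, not its circuit size.

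## 1 Introduction

In the two-server model, clients split their data between two servers that do not collude. Sums of the data are then cheap to compute. Nonlinear steps, such as the exponential mechanism [5], call for secure multiparty computation (MPC), which usually dominates the cost. One remedy is to reveal intermediate statistics under differential privacy (DP), so that less remains to be done securely [3, 4]. Imola et al. [1] use this idea for quantiles over a domain of size $B$. After the leakage, they securely sort only about $\log^2(B)/\varepsilon$ records per quantile. It has not been known which problems admit such a saving, or how much secure computation must remain after the best possible leakage.

We answer this for selection among $d$ candidates with additive scores, up to the slack described below. All communication and all DP leakage are free. The *secure cost* is the number of bits that the servers exchange with an ideal functionality. Let $W$ be the matrix of possible score vectors, and put
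$$\Gamma_r(W)=\min_{\operatorname{rank}R\le r}\gamma_2(W-R).$$
For $0<\delta\le\varepsilon/\sqrt d$, secure cost $\tilde O(r)$ suffices for error $\tilde O((1+\Gamma_r)/\varepsilon)$. Conversely, suppose a server may collude with half of the clients. Then any protocol whose cost is a small constant times $r$ has error $\tilde\Omega(\Gamma_r/\varepsilon)-\tilde O(\gamma_2(W)/\sqrt\varepsilon)$, for some number of clients and some public offsets. This holds for any number of rounds and any form of leakage. Under pure DP we characterize every symmetric convex score set, with no subtracted term.

Two consequences hold for $\varepsilon\le c/\log^3d$, where $c$ is a small constant. First, a protocol of cost $s$ and error $E$ can be replaced by one with *no* secure computation and error $\tilde O(E+\sqrt{s+1}/\varepsilon)$. So a polylogarithmic secure step, like the sorting step of [1], can gain only polylogarithmic factors and terms. Second, the small secure step of [1] has no counterpart for selection among halfplanes on a $B\times B$ grid. There, any error polylogarithmic in $B$ (times $1/\varepsilon$) needs cost $\Omega(B/\log B)$.

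## 2 Background

Throughout, $d\ge2$ and $0<\varepsilon\le1$. Logarithms are natural unless marked, and $c,C$ are positive absolute constants. The notation $\tilde O$ hides powers of $\log(d/\varepsilon)$ and, if $\delta>0$, of $\log(2/\delta)$.

A record is a vector of scores from a compact set $\mathcal X\subseteq[-1,1]^d$ that contains $0$. A dataset is $X=(x_1,\dots,x_n)\in\mathcal X^n$, with $n$ public. Given public offsets $o\in\mathbb R^d$, define
$$u(X)=o+\sum_i x_i,\qquad \mathsf{err}_X(j)=\max_{j'}u_{j'}(X)-u_j(X).$$
The offsets correspond to the base measure of the exponential mechanism. They can subtract a public reference value or exclude a candidate. A protocol has *error $E$* if, on every dataset, its output $j$ has $\mathsf{err}_X(j)\le E$ with probability at least $0.8$.

For finite $\mathcal X$, let $W$ be the matrix whose columns are the records. The norm $\gamma_2(W)$ is the least $G$ such that $W=UV$, where the rows of $U$ have Euclidean norm at most $G$ and the columns of $V$ have norm at most $1$. Thus $\Gamma_r(W)\le\gamma_2(W)\le\sqrt d$.

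For symmetric convex $\mathcal X$, let $\beta_k$ be the largest $\beta$ such that the projection of $\mathcal X$ onto some $k$ coordinates contains $[-\beta,\beta]^k$. Put
$$\Phi_r(\mathcal X)=\max_{r<k\le d}k\beta_k,$$
with $\Phi_r=0$ for $r\ge d$.

### 2.1 Cryptographic Primitives

**Additive shares.** A vector is shared if each server holds a vector and the two add up to it. Linear maps act on shares locally.

**Ideal secure computation.** The servers may call a trusted, randomized, stateful functionality $\mathcal F$. In each call, each server submits a bit string and receives one. The servers fix the time of the call, the lengths of the strings and the function to be computed by messages to each other. That function may depend on any public data.

The *secure cost* is the worst-case total length of these strings. An AND gate on shared bits, a binary Beaver triple and a bit oblivious transfer each cost $O(1)$. Comparing $b$-bit numbers costs $O(b)$. Sorting or shuffling $k$ of them costs $O(kb)$.

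### 2.2 Differential Privacy

Datasets are neighbors if one record is replaced. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in A]\le e^\varepsilon\Pr[\mathcal M(X')\in A]+\delta$ for all neighbors and all events $A$. We use adaptive composition and the Laplace, Gaussian and exponential mechanisms [6]. If $Y,Y'$ satisfy the DP inequality in both directions, then splitting $f$ into positive and negative parts gives
$$|\mathbb Ef(Y')-\mathbb Ef(Y)|\le(e^\varepsilon-1)\,\mathbb E|f(Y)|+2\delta\|f\|_\infty.\tag{1}$$
When $\delta=0$, the last term is absent and $f$ need only be integrable.

## 3 Proposed Protocol

**Setting.** There are $n$ clients with one record each, and two servers $S_0,S_1$. All parties are semi-honest and computationally unbounded. They have private channels and public randomness, may send real numbers, and may interact for any finite number of rounds. At the end, one server announces the output to the other.

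A protocol is $(\varepsilon,\delta)$-DP if the joint view of either server and any set of clients is $(\varepsilon,\delta)$-DP in the other clients' records. For given $n$ and $o$, take the infimum of the errors of such protocols with cost at most $s$. We write $\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,s)$ for the supremum of this quantity over $n$ and $o$.

> **Algorithm 1** $\Pi_{\mathtt{Sel}}$, selection with a small secure input.
>
> **Input.** Records $x_i$, offsets $o$, and a sketch $(\varphi,\nu,\mathsf L,\mathsf H)$ with parameters $(r,\Delta,\alpha,\rho)$ (Definition 3.1).
>
> 1. Client $i$ sends $\xi_i$ to $S_0$ and $\varphi(x_i)-\xi_i$ to $S_1$. The coordinates of $\xi_i$ are independent Laplace variables, with scale $3/\varepsilon$ times the $\ell_1$-diameter of $\varphi(\mathcal X)$.
> 2. Server $S_b$ draws $N_b\sim\nu$ and sends the sum of its shares plus $N_b$. Both servers obtain $y=\sum_i\varphi(x_i)+N_0+N_1$.
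> 3. Server $S_b$ retracts $\mathsf HN_b$ radially onto the $\ell_\infty$-ball of radius $\rho$ in the range of $\mathsf H$. It rounds the result to a nearest point $\hat N_b$ of a fixed $1$-net of this ball, and submits the index of $\hat N_b$ to $\mathcal F$.
> 4. $\mathcal F$ runs the exponential mechanism on $\tilde u=o+(\mathsf L+\mathsf H)y-\hat N_0-\hat N_1$, with budget $\varepsilon/3$ and sensitivity $4\Delta+6$.
>
> **Output** the selected candidate.

### 3.1 Naive Approach under MPC

There are two obvious protocols.

1. The servers submit shares of all $d$ scores to $\mathcal F$. The error is $O(\log(d)/\varepsilon)$, but the cost is at least $d$.
2. The servers reveal noisy estimates of all scores and take the maximum in the clear. The cost is zero, but the error can be polynomial in $d$.

### 3.2 Our Approach

We begin with the second protocol and use $\mathcal F$ to take back the most harmful part of the noise.

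**Sketch - Confine the Heavy Noise.** We design noise that is small outside a public subspace of low dimension.

**Definition 3.1.** A *sketch* with parameters $(r,\Delta,\alpha,\rho)$ consists of a bounded map $\varphi:\mathcal X\to\mathbb R^D$, a distribution $\nu$ on $\mathbb R^D$, and linear maps $\mathsf L,\mathsf H:\mathbb R^D\to\mathbb R^d$. For $N\sim\nu$ we require:

- $\sum_i\varphi(x_i)+N$ is $(\varepsilon/3,\delta)$-DP;
- $(\mathsf L+\mathsf H)\varphi(x)=x$ and $\|\mathsf L\varphi(x)\|_\infty\le\Delta$ for all $x\in\mathcal X$;
- $\operatorname{rank}\mathsf H\le r$;
- with probability at least $0.95$, both $\|\mathsf LN\|_\infty\le\alpha$ and $\|\mathsf HN\|_\infty\le\rho$.

**Leak - Reveal the Noisy Sketch.** Once $y$ is public, the only secrets still needed are the two noise vectors. Their size does not depend on $n$.

**Correct - Remove the Heavy Noise Securely.** Each server describes its own heavy noise $\mathsf HN_b$ to $\mathcal F$. The corrected scores are never revealed, so one run of the exponential mechanism protects them.

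## 4 Formal Analysis

We state the guarantees of $\Pi_{\mathtt{Sel}}$ and then the lower bounds for all protocols. The proofs are in the appendices.

**Privacy Analysis.**

**Theorem 4.1.** *(Proven in Appendix A.) For every sketch, $\Pi_{\mathtt{Sel}}$ is $(\varepsilon,\delta)$-DP.*

**Utility Analysis.**

**Lemma 4.2.** *(Proven in Appendix A.) $\Pi_{\mathtt{Sel}}$ has error $O(\alpha+(1+\Delta)\log(d)/\varepsilon)$ and cost $O(r\log(2+\rho)+\log d)$. Maximizing $o+(\mathsf L+\mathsf H)y$ after Step 2 instead gives error $4(\alpha+\rho)$ at cost zero.*

**Theorem 4.3.** *(Proven in Appendix B.) Let $1\le r\le d$. The following hold for all $n$ and $o$.*

*(a) If $\mathcal X$ is finite and $0<\delta\le\varepsilon/\sqrt d$, there is an $(\varepsilon,\delta)$-DP protocol of cost $O\big(r\log\frac{d\log(2/\delta)}{\varepsilon}\big)$ and error*
$$O\Big(\frac{(1+\Gamma_r(W))\sqrt{\log d\,\log(1/\delta)}}{\varepsilon}\Big).$$

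*(b) If $\mathcal X$ is symmetric and convex, there is an $(\varepsilon,0)$-DP protocol of cost $O(r\log^2(d)\log(d/\varepsilon))$ and error $O\big((1+\Phi_r(\mathcal X))\log^{4.5}(d)/\varepsilon\big)$.*

**Cost Analysis.** Our main theorem shows that the same two quantities limit every protocol.

**Theorem 4.4.** *(Proven in Appendices C–E.) Let $s\ge0$ and $r\ge8000(s+1)$ be integers.*

*(a) If $\mathcal X$ is finite and $\delta\le\varepsilon/\sqrt d$, then*
$$\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,s)\ \ge\ \frac{c\,\Gamma_r(W)}{\varepsilon\log d}-C\,\gamma_2(W)\sqrt{\frac{\log d}{\varepsilon}}.$$

*(b) If $\mathcal X$ is symmetric and convex, then $\mathsf{OPT}_{\varepsilon,0}(\mathcal X,s)\ge c\,\Phi_r(\mathcal X)/\varepsilon$.*

*Both bounds hold for each $n\ge Cd^3/\varepsilon$ with suitable offsets. They use privacy only against one server together with at most $\lceil n/2\rceil$ clients.*

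The first term in (a) dominates once $\varepsilon$ is below a small constant times $(\Gamma_r/\gamma_2)^2/\log^3d$. For constant $\varepsilon$ the bound in (a) is vacuous, and we leave that regime open for general $W$.

**Corollary 4.5.** *(a) If $\mathcal X$ is finite, $\varepsilon\le c/\log^3d$ and $0<\delta\le\varepsilon/\sqrt d$, then*
$$\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,0)\le\tilde O\big(\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,s)+\sqrt{s+1}/\varepsilon\big).$$

*(b) If $\mathcal X$ is symmetric and convex, then*
$$\mathsf{OPT}_{\varepsilon,0}(\mathcal X,0)\le\tilde O\big(\mathsf{OPT}_{\varepsilon,0}(\mathcal X,s)+(s+1)/\varepsilon\big).$$

The threshold counts that underlie quantiles have $\gamma_2=O(\log B)$ [16], so leakage alone estimates them well. Other familiar score families behave differently. In each of the following, the zero record is included.

**Corollary 4.6.** *Let $d$ be sufficiently large, let $\delta\le\varepsilon/\sqrt d$, and put $E=\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,s)$.*

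*(a) Let $\mathcal X=\{0,1\}^d$. For every $\varepsilon\le1$, if $E\le c\sqrt d/\varepsilon$ then $s=\Omega(d)$.*

*(b) Let the scores be the $d=\binom bw$ products of $w$ out of $b$ attributes in $\{\pm1\}$. For $\varepsilon\le c/\log d$, if $E\le c\sqrt d/\varepsilon$ then $s=\Omega(d)$.*

*(c) Let the scores count points of $[B]^2$ in halfplanes. For $\varepsilon\le c/\log^3B$, if $E\le c\sqrt B/(\varepsilon\log^{1.5}B)$ then $s=\Omega(B/\log B)$.*

## 5 Related Work

The closest work is [1] and its successor [2]. They give efficient protocols for quantiles, whereas we treat general additive scores and prove lower bounds over all choices of leakage. Our cost also charges for secure shuffles, which the comparison count of [1] omits.

For selection over $\{0,1\}^d$, Damgård et al. [7] give a protocol with $O(d)$ secure comparisons and an honest majority of servers. Cheu and Ullman [9] prove an $\Omega(\sqrt d/\varepsilon)$ sample bound for robust shuffle protocols. Asi et al. [8] prove it for adaptive Gaussian aggregation with compositional privacy accounting, and bypass it using nearly linearly many sparse vector queries. Cheu and Yan [10] give lower bounds for non-interactive multi-server protocols. These lower bounds concern specific tasks and do not allow a budget of general secure computation. Haitner et al. [12] show that accurate private inner products imply oblivious transfer. Winkler and Wullschleger [13] bound the number of transfers needed under standard security, without DP leakage.

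Our tools have the following origins.

- The link between two-party DP and information cost is due to McGregor et al. [11]. Lemma C.2 is the set disjointness argument of [19], with the direct sum of [20].
- The role of $\gamma_2$ in query release and its analysis by restricted invertibility come from [15, 16]. Nikolov [17] uses the top of the spectrum for small datasets, while we need its tail.
- The pure DP sketch is the recursive $K$-norm mechanism of Hardt and Talwar [14], stopped early. Roth [18] related query release to fat shattering.
- Lemma E.2 combines a fingerprinting calculation [21] with the smoothness of discrete Gaussians [22].

## A Privacy and Utility Analysis for $\Pi_{\mathtt{Sel}}$

*Proof of Theorem 4.1.* It suffices to consider $S_b$ together with all clients except $i$. The share received from client $i$ is $(\varepsilon/3,0)$-DP. Given that view, the message of $S_{1-b}$ is equivalent to $\sum_l\varphi(x_l)+N_{1-b}$, which is $(\varepsilon/3,\delta)$-DP.

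Now fix the view after Step 2. Then $N_{1-b}=y-N_b-\sum_l\varphi(x_l)$ is a function of $x_i$. Since $\|\mathsf H\varphi(x)\|_\infty\le1+\Delta$, replacing $x_i$ moves $\mathsf HN_{1-b}$ by at most $2(1+\Delta)$. Radial retraction is $2$-Lipschitz in any norm, and rounding adds at most $2$. So $\tilde u$ has sensitivity at most $4\Delta+6$, and Step 4 is $(\varepsilon/3,0)$-DP. Adaptive composition finishes the proof. □

*Proof of Lemma 4.2.* With probability at least $0.9$, both noise vectors obey the bounds of Definition 3.1. Then the retractions do nothing, and $\|\tilde u-u\|_\infty\le2\alpha+2$. With probability at least $0.9$, the exponential mechanism loses $O((1+\Delta)\log(d)/\varepsilon)$ relative to $\max_j\tilde u_j$.

By comparing volumes, the net can be chosen with at most $(1+2\rho)^r$ points. The output has $O(\log d)$ bits. For the last claim, on the same event $o+(\mathsf L+\mathsf H)y$ is within $2(\alpha+\rho)$ of $u$ in every coordinate. □

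## B Constructing the Sketches

*Proof of Theorem 4.3(a).* Write $\Gamma=\Gamma_r(W)$ and $W=R+UV$. Here $\operatorname{rank}R\le r$, the rows of $U$ have norm at most $\Gamma$, and the columns of $V$ have norm at most $1$. The entries of $R$ are bounded by $1+\Gamma$.

Let $\lambda=\sqrt d(1+\Gamma)$, and let $P$ project orthogonally onto the column space of $R$. Using subscripts for columns, set
$$\varphi(x)=(V_x,\ R_x/\lambda),\qquad\mathsf L(y',y'')=Uy',\qquad\mathsf H(y',y'')=\lambda Py''.$$
Since $\|\varphi(x)\|_2\le\sqrt2$, we may take $\nu$ to be spherical Gaussian with standard deviation $O(\sqrt{\log(1/\delta)}/\varepsilon)$. This gives
$$\Delta=\Gamma,\qquad\alpha=O\big(\Gamma\sqrt{\log d\log(1/\delta)}/\varepsilon\big),\qquad\rho=O\big(d\sqrt{\log d\log(1/\delta)}/\varepsilon\big).$$
Apply Lemma 4.2 and use $\log d\le2\log(1/\delta)$. □

For $r=0$ the same construction has $\mathsf H=0$. Hence
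$$\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,0)=O\big(\gamma_2(W)\sqrt{\log d\log(1/\delta)}/\varepsilon\big).\tag2$$

Part (b) uses two published theorems. A set $I$ of coordinates is *$\beta$-shattered* by $K$ if there are levels $h_j$ such that, for each $\chi\in\{\pm1\}^I$, some $x^\chi\in K$ has $\chi_j(x^\chi_j-h_j)\ge\beta$ for all $j\in I$. Let $\mathrm{vc}(K,\beta)$ be the largest size of such a set.

- **Entropy bound [23].** There are constants $C_0\ge1\ge c_0>0$ such that, for $0<t<1$, every $K\subseteq[-1,1]^m$ is covered by $(2/t)^{C_0\mathrm{vc}(K,c_0t)}$ Euclidean balls of radius $t\sqrt m$.
- **Slicing theorem [24].** A log-concave density $f$ on $\mathbb R^k$ with covariance $\Sigma$ satisfies $(\sup f)^{1/k}(\det\Sigma)^{1/2k}\le C$. In particular, $(\det\Sigma)^{1/2k}\le C\operatorname{vol}(\operatorname{supp}f)^{1/k}$.

Let $\mathcal X$ be symmetric and convex. Put $\phi=1+\Phi_r$, $\ell=\lfloor\log_2d\rfloor+2$ and $r'=\lceil2C_0r\log_2(2d)\rceil$. Write $\mathcal X_J$ for the projection onto a set $J$ of coordinates, and $P_F$ for the orthogonal projection onto a subspace $F$.

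**Lemma B.1.** *If $|J|=m$ and $F\subseteq\mathbb R^J$ has dimension $k\ge r'/2$, then $\operatorname{vol}(P_F\mathcal X_J)^{1/k}=O(\phi\ell\sqrt m/k^{3/2})$.*

*Proof.* Suppose $I$ is $\beta$-shattered. The points $(x^\chi-x^{-\chi})/2$ show that the support function of $\mathcal X_I$ is at least $\beta\|\cdot\|_1$. So $\beta_{|I|}\ge\beta$, and therefore $\mathrm{vc}(\mathcal X_J,\beta)\le\max\{r,\phi/\beta\}$.

Take $t=(C_0/c_0)\,\phi\log_2(2d)/k\ge1/d$. Then $\mathcal X_J$ is covered by $2^k$ balls of radius $t\sqrt m$. This follows from the entropy bound if $t<1$, and one ball suffices otherwise. Project the balls onto $F$, and use that the $k$-dimensional unit ball has volume at most $(C/\sqrt k)^k$. □

*Proof of Theorem 4.3(b).* Let $\varepsilon'=\varepsilon/(6\ell^2)$. We build the sketch in stages. Each stage starts with a set $J$ of $m$ unassigned coordinates and assigns at least half of them. There are thus at most $\ell$ stages.

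*One stage.* Let $F_0=\operatorname{span}\mathcal X_J$. Given $F_i$ of dimension $k_i$, put $K_i=P_{F_i}\mathcal X_J$ and let $U_i$ be uniform on $K_i$. If $k_i\le r'$, stop and call this index $i^*$. Otherwise let $F_{i+1}$ be spanned by the top $\lceil k_i/2\rceil$ eigenvectors of the covariance of $U_i$.

For each $i\le i^*$, append to $\varphi(x)$ the block $P_{F_i}x_J$. Its noise $N^{(i)}$ is independent of the other blocks and has density proportional to $\exp(-\varepsilon'\|\cdot\|_{K_i})$ on $F_i$. Equivalently, $N^{(i)}$ is $U_i$ times an independent Gamma variable of shape $k_i+1$ and scale $1/\varepsilon'$ [14].

On the coordinates assigned in this stage, define
$$\mathsf Ly=\sum_{i<i^*}(P_{F_i}-P_{F_{i+1}})y^{(i)},\qquad\mathsf Hy=P_{F_{i^*}}y^{(i^*)}.$$
The sum telescopes, so $(\mathsf L+\mathsf H)\varphi(x)=x$. Over all stages, $\operatorname{rank}\mathsf H\le\ell r'$. There are at most $\ell^2$ blocks and each is $(2\varepsilon',0)$-DP, for a total of $\varepsilon/3$.

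*Choosing the coordinates.* For $i<i^*$, let $\lambda_i$ be the $k_{i+1}$-th largest eigenvalue of the covariance of $U_i$. The vector $P_{F_{i+1}}U_i$ is log-concave, lies in $K_{i+1}$, and has covariance at least $\lambda_iI$. The slicing theorem and Lemma B.1 give $\lambda_i=O(m\phi^2\ell^2/k_i^3)$. Hence
$$\mathbb E\|(P_{F_i}-P_{F_{i+1}})N^{(i)}\|_2^2\le\frac{(k_i+1)(k_i+2)}{\varepsilon'^2}\,k_i\lambda_i=O(m\phi^2\ell^2/\varepsilon'^2).$$
These components are orthogonal. So in at least half of the coordinates in $J$, their sum has standard deviation at most $\varsigma=C\phi\ell^{3.5}/\varepsilon$. Assign those coordinates.

*Parameters.* Each $(\mathsf LN)_j$ is symmetric and log-concave, so it has exponential tails at scale $\varsigma$. We may take $\alpha=O(\varsigma\ell)$.

Apply (1) to $N$ and $N+\varphi(x)$, with $f(y)=(\mathsf Ly)_j$. This shows that we may take $\Delta=2\varepsilon\varsigma$.

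In each stage, $N^{(i^*)}=\|N^{(i^*)}\|_{K_{i^*}}P_{F_{i^*}}x_J$ for some $x\in\mathcal X$. The norm has mean at most $r'/\varepsilon'$, and $P_{F_{i^*}}x_J$ is bounded by $1+\Delta$ on the assigned coordinates. By Markov's inequality we may take $\rho=O(\ell r'(1+\Delta)/\varepsilon')$.

Since $\phi\le d+1$, Lemma 4.2 gives the claim. □

Taking $r=1$ and omitting the secure step gives
$$\mathsf{OPT}_{\varepsilon,0}(\mathcal X,0)=\tilde O((1+\Phi_1)/\varepsilon).\tag3$$

## C From Hiding Encodings to Secure Cost

The lower bounds embed set disjointness in the scores. The embedding ensures that DP messages say little about the embedded inputs, so the information needed to solve the instance must pass through $\mathcal F$.

We write the proofs for discrete transcripts. Only finitely many datasets occur, so the same proofs apply with densities.

**Definition C.1.** A *hiding encoding* of dimension $k$ and step $g>0$ consists of $k+1$ candidates, labelled $0,\dots,k$, numbers $\bar u_1,\dots,\bar u_k$, and a randomized map $\mathsf{Enc}$ from $\{0,1,2,3\}^k$ to a finite subset of $\mathcal X^t$. It must satisfy two conditions.

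1. For every $v$, with probability at least $0.98$, the sum $w$ of the records in $\mathsf{Enc}(v)$ satisfies
$$g(v_j-\tfrac18)\le w_j-w_0-\bar u_j\le g(v_j+\tfrac98)\qquad(1\le j\le k).$$
2. If $V$ is uniform on a product of integer intervals in $\{0,1,2,3\}^k$ and $\mathcal M$ is $(\varepsilon,\delta)$-DP, then $I(V;\mathcal M(\mathsf{Enc}(V)))\le k/640$.

**Lemma C.2.** *Consider a two-party protocol with inputs $a,b\in\{0,1,2,3\}^k$ and no ideal functionality. Its transcript $T$ includes the public coins and determines acceptance. Suppose it accepts with probability at least $3/4$ when $a\le b$ coordinatewise, and with probability at most $1/4$ when some $(a_j,b_j)=(3,0)$. If the pairs $(A_j,B_j)$ are independent and uniform on $\{0\le a\le b\le3\}$, then*
$$I(A;T\mid B)+I(B;T\mid A)\ge k/160.$$

*Proof.* Call the left side $k\iota$. By the chain rule and independence of the pairs,
$$I(A;T\mid B)\ge\sum_jI(A_j;T\mid A_{<j},B_{\ge j}),\qquad I(B;T\mid A)\ge\sum_jI(B_j;T\mid A_{\le j},B_{>j}).$$
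Define a protocol for a single pair $(a,b)$. The parties publicly draw a uniform index $j$, then $A_{<j}$ and $B_{>j}$. Each privately draws its missing coordinates from their conditional law. They place $(a,b)$ at position $j$ and run the given protocol. The two information terms of the new protocol sum to at most $\iota$.

Let $P_{ab}$ be its transcript law, and let $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Recall that $\mathrm{TV}\le h\le\sqrt{\mathrm{KL}}$. Let $Q$ be the average of the $P_{0b}$, and $Q'$ the average of the $P_{a3}$. Each of the ten pairs has probability $1/10$, so
$$\mathrm{KL}(P_{00}\|Q)+\mathrm{KL}(P_{03}\|Q)+\mathrm{KL}(P_{03}\|Q')+\mathrm{KL}(P_{33}\|Q')\le10\iota.$$
The triangle and Cauchy–Schwarz inequalities give $h(P_{00},P_{33})^2\le40\iota$.

The probability of a transcript is a function of $a$ times a function of $b$. Hence $P_{00}P_{33}=P_{03}P_{30}$ pointwise, and
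$$h(P_{00},P_{33})=h(P_{03},P_{30})\ge\mathrm{TV}(P_{03},P_{30})\ge\tfrac12.$$
Therefore $\iota\ge1/160$. □

**Lemma C.3.** *Given a hiding encoding and $n\ge2t$, there are offsets for which every $(\varepsilon,\delta)$-DP protocol with error below $g/4$ has cost at least $k/500$.*

*Proof.* Split the clients into two halves. Alice simulates $S_0$ and the first half. Bob simulates $S_1$, the second half and $\mathcal F$. Alice gives $t$ of her clients the records $\mathsf{Enc}(a)$, and Bob gives $t$ of his the records $\mathsf{Enc}(3\cdot\mathbf1-b)$. All other clients hold $0$.

Set $o_0=0$ and $o_j=-2\bar u_j-5.5g$ for $1\le j\le k$. Give every other candidate the offset $-3n-g$, so that it is never a valid answer. Accept if the output is candidate $0$.

With probability at least $0.96$, both encodings satisfy condition 1. In that case $a_j\le b_j$ gives $u_j-u_0\le-g/4$, while $(a_j,b_j)=(3,0)$ gives $u_j-u_0\ge g/4$. Since $0.8-0.04\ge3/4$, Lemma C.2 applies.

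The transcript is $T=(Z,\omega)$. Here $Z$ consists of the public coins and all messages between parties on opposite sides, and $\omega$ is the traffic between $S_0$ and $\mathcal F$. The schedule and lengths of the calls are determined by $Z$. So $H(\omega\mid Z)\le s\log2$, where $s$ is the cost.

The variable $Z$ lies in the view of $S_1$ and the second half of the clients. For fixed $b$, it is therefore DP in Alice's records. Given $B=b$, the vector $A$ is uniform on a product of intervals. Condition 2 now gives
$$I(A;T\mid B)\le I(A;Z\mid B)+H(\omega\mid Z)\le k/640+s\log2.$$
The same bound holds for $I(B;T\mid A)$, because $Z$ also lies in the view of the other side. Lemma C.2 yields $2s\log2\ge k/320$, and so $s\ge k/500$. □

*Proof of Theorem 4.4(b).* Assume $\Phi_r>0$, choose $m>r$ with $m\beta_m=\Phi_r$, and put $k=m-1$. Label $m$ coordinates attaining $\beta_m$ by $0,\dots,k$.

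Let $\mathsf{Enc}(v)$ consist of $t=\lfloor k/(640\varepsilon)\rfloor$ copies of a record equal to $(0,\beta_mv_1/3,\dots,\beta_mv_k/3)$ on these coordinates. Condition 1 holds with $\bar u=0$ and $g=t\beta_m/3$. By group privacy, any two output laws are within a factor $e^{\varepsilon t}$. So the information in condition 2 is at most $\varepsilon t\le k/640$.

Since $s<k/500$, Lemma C.3 forces error at least $g/4=\Omega(\Phi_r/\varepsilon)$. □

## D A Dual Description of $\Gamma_r$

For probability vectors $p$ on the rows and $q$ on the columns of $W$, let $D_p,D_q$ be the corresponding diagonal matrices. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M=D_p^{1/2}WD_q^{1/2}$, and define
$$\tau_r(W)=\max_{p,q}\sum_{i>r}\sigma_i.$$
It is known that $\tau_0=\gamma_2$ [25]. Weyl's inequalities then give $\tau_r(W)\le\Gamma_r(W)$. Also $\sum_{i\le r}\sigma_i\le\sqrt r$, because $\|M\|_F\le1$. Hence
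$$\gamma_2(W)\le\Gamma_r(W)+\sqrt r.\tag4$$
Although the rank constraint is not convex, $\tau_r$ also gives an upper bound.

**Lemma D.1.** *For $r\ge1$, we have $\Gamma_{2r}(W)\le16\,\tau_r(W)$.*

*Proof.* Write $\tau=\tau_r(W)$. If $\tau=0$, then $W$ has rank at most $r$ and we are done. Otherwise put $\vartheta=\tau/r$ and
$$f(\sigma)=\frac{\sigma\vartheta}{\sigma+\vartheta},\qquad F(p,q)=\sum_if(\sigma_i).$$
Since $f(\sigma)\le\min\{\sigma,\vartheta\}$, we have $F\le2\tau$.

Maximize $F$ over pairs in which $p$ and $q$ are each at least half the uniform distribution. For positive weights $M$ has constant rank, so $F$ is differentiable. At the maximizer, take a singular value decomposition $M=\sum_i\sigma_ia_ib_i^\top$. Differentiating $F$ as a trace function of $M^\top M$ gives
$$g_j:=\frac{\partial F}{\partial p_j}=\frac1{2p_j}\sum_i\sigma_if'(\sigma_i)\,a_i(j)^2\ \ge0.$$
The vector $p'=\frac1{2d}\mathbf1+\frac12e_j$ is feasible. By optimality and the inequality $\sigma f'(\sigma)\le f(\sigma)$,
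$$\tfrac12g_j\le\langle g,p'\rangle\le\langle g,p\rangle=\tfrac12\sum_i\sigma_if'(\sigma_i)\le\tau.$$
For $i>2r$ we have $\sigma_i\le\vartheta$, and so $f'(\sigma_i)\ge1/4$. Consequently, for every row $j$,
$$\sum_{i>2r}\sigma_i\,a_i(j)^2/p_j\le16\tau.$$
The same argument gives $\sum_{i>2r}\sigma_ib_i(x)^2/q_x\le16\tau$ for every column $x$.

Let $R=D_p^{-1/2}\big(\sum_{i\le2r}\sigma_ia_ib_i^\top\big)D_q^{-1/2}$. The $(j,x)$ entry of $W-R$ is the inner product of
$$\big(\sqrt{\sigma_i/p_j}\,a_i(j)\big)_{i>2r}\quad\text{and}\quad\big(\sqrt{\sigma_i/q_x}\,b_i(x)\big)_{i>2r}.$$
Both have norm at most $\sqrt{16\tau}$. □

**Lemma D.2.** *Let $r\ge4$ and $\Gamma_{2r}(W)>0$. There are a set $J$ of $m\ge\lfloor r/4\rfloor$ candidates, a distribution $q$ on records and a number $\sigma>0$ such that*
$$\mathbb E_{x\sim q}[x_Jx_J^\top]\succeq\sigma^2I,\qquad\sigma\sqrt m\ge c\,\Gamma_{2r}(W)/\log d.$$

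*Proof.* By Lemma D.1 and continuity, there are positive rational $p,q$ with $\sum_{i>r}\sigma_i\ge\Gamma_{2r}/32$. Since $\sum_{r<i\le d}1/i\le\log d$, some $h>r$ has $h\sigma_h\ge\Gamma_{2r}/(32\log d)$.

With $a_i$ the left singular vectors, put $v_j=(a_i(j)/\sqrt{p_j})_{i\le h}$. Then $\sum_jp_jv_jv_j^\top=I_h$. Also, $WD_qW^\top$ dominates $\sigma_h^2$ times the Gram matrix of the $v_j$.

We use restricted invertibility in the following form [26]. If $y_1,\dots,y_L\in\mathbb R^h$ satisfy $\sum_ly_ly_l^\top=I_h$, then some $\lfloor h/4\rfloor$ of them have Gram matrix at least $\frac h{4L}I$.

Apply this to $Lp_j$ copies of each $v_j/\sqrt L$, where $L$ is a common denominator of the $p_j$. The selected vectors are linearly independent, so they come from $m=\lfloor h/4\rfloor$ distinct rows. These rows satisfy the claim with $\sigma^2=h\sigma_h^2/4$. □

## E Hiding Encodings under Approximate DP

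Group privacy is too weak when $\delta>0$. We instead let the dataset depend smoothly on its target scores and bound the derivatives of the output law.

**Lemma E.1.** *For $\theta\in\{0\}\times[0,4g]^k$, let $X_\theta$ be a random dataset from a fixed finite subset of $\mathcal X^t$, with probabilities smooth in $\theta$. Suppose that:*

*(i) for a fixed vector $\bar w$, with probability at least $0.98$ the sum of the records on candidates $0,\dots,k$ is within $g/16$ of $\bar w+\theta$ in $\ell_\infty$;*

*(ii) for every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ and every $\theta$, the law $P_\theta$ of $\mathcal M(X_\theta)$ satisfies $\sum_{j=1}^k\|\partial_jP_\theta\|_1\le k/(8000g)$.*

*Then there is a hiding encoding of dimension $k$ and step $g$.*

*Proof.* To encode $v$, draw each $\theta_j$ independently and uniformly from $[gv_j,g(v_j+1)]$, and output $X_\theta$. Condition 1 follows from (i), with $\bar u_j=\bar w_j-\bar w_0$.

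Let $V$ be as in condition 2, and let $Y$ be the output of $\mathcal M$. The $\theta_j$ are then independent and uniform on intervals of length at most $4g$. By independence, $I(V;Y)\le\sum_jI(V_j;Y\mid V_{-j})$.

Fix $V_{-j}$. There are at most four conditional laws of $Y$. If $P$ is one of them and $\bar P$ is their average, then
$$\mathrm{KL}(P\|\bar P)\le\sum_y\frac{(P(y)-\bar P(y))^2}{\bar P(y)}\le3\|P-\bar P\|_1.$$
Any two of these laws differ in $\ell_1$ by at most the integral of $\|\partial_jP_\theta\|_1$ over the range of $\theta_j$, averaged over $\theta_{-j}$. Averaging also over $V_{-j}$ gives $I(V_j;Y\mid V_{-j})\le12g\,\mathbb E\|\partial_jP_\theta\|_1$. By (ii), $I(V;Y)\le12k/8000\le k/640$. □

For general $W$, independently drawn records can miss the target by too much. The next construction correlates the counts of the records, so that the deviation is controlled by $\gamma_2(W)$ while the law stays smooth.

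**Lemma E.2.** *There are constants $c_1,C_1>0$ with the following property. Let $\varepsilon\le1/\log d$ and $\delta\le\varepsilon/\sqrt d$. Let $J$ be a set of $m=k+1\ge2$ candidates, and suppose $\Sigma=\mathbb E_{x\sim q}[x_Jx_J^\top]\succeq\sigma^2I$ with $\sigma>0$. If*
$$g:=c_1\sigma\sqrt m/\varepsilon\ \ge\ C_1\gamma_2(W)\sqrt{\log(d)/\varepsilon},$$
*then there is a hiding encoding of dimension $k$ and step $g$, with $t=O(d^3/\varepsilon)$.*

*Proof.* **Construction.** By Carathéodory's theorem, we may assume that $q$ is supported on $N\le m^2$ records. Let $w_1,\dots,w_N$ be their restrictions to $J$, and let $A$ be the matrix with these columns. Write $A=UV$, with row norms of $U$ at most $\gamma_2(W)$ and column norms of $V$ at most $1$. Define
$$\mu=D_qA^\top\Sigma^{-1}\theta,\qquad Q=\varepsilon(I+V^\top V).$$
Then $A\mu=\theta$ and $Q_{ii}\le2\varepsilon$. By Cauchy–Schwarz, $\|\mu\|_1\le(\theta^\top\Sigma^{-1}\theta)^{1/2}=O(d/\varepsilon)$.

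Draw $z\in\mathbb Z^N$ from
$$\pi_\theta(z)=\frac1{\mathcal Z(\mu)}\exp\big(-\tfrac12(z-\mu)^\top Q(z-\mu)\big).$$
Let $L=\lceil Cd/\varepsilon\rceil$, and let $\bar z_i$ be $z_i$ clipped to $[-L,L]$. The dataset $X(z)$ has $N$ blocks of $2L$ clients. In block $i$, the first $L+\bar z_i$ clients hold the $i$-th record and the rest hold $0$. Thus $X(z)$ and $X(z+e_i)$ differ in at most one record. We verify the hypotheses of Lemma E.1 for $X_\theta=X(z)$.

**Hypothesis (i).** Write $Q=G^\top G$ with $G$ upper triangular, so that $G_{ii}^2\le2\varepsilon$. By Poisson summation and $e^{-\pi^2/\varepsilon}\le d^{-9}$, for every real $a$,
$$\sum_{z_i\in\mathbb Z}e^{-G_{ii}^2(z_i-a)^2/2}=\frac{\sqrt{2\pi}}{|G_{ii}|}\,(1\pm3d^{-9}).$$
Summing over $z_1,z_2,\dots,z_N$ in this order shows that any two values of $\mathcal Z$ on $\mathbb R^N$ are within a factor $2$. Completing the square, we get for all $\xi\in\mathbb R^N$
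$$\mathbb E\,e^{\langle\xi,z-\mu\rangle}=e^{\xi^\top Q^{-1}\xi/2}\,\frac{\mathcal Z(\mu+Q^{-1}\xi)}{\mathcal Z(\mu)}\le2e^{\xi^\top Q^{-1}\xi/2}.$$
Now $Q^{-1}\preceq I/\varepsilon$ and $VQ^{-1}V^\top\preceq I/\varepsilon$. By Chernoff and union bounds, with probability at least $0.98$,
$$\|z-\mu\|_\infty=O\big(\sqrt{\log(d)/\varepsilon}\big),\qquad\|Az-\theta\|_\infty=O\big(\gamma_2(W)\sqrt{\log(d)/\varepsilon}\big).$$
On this event nothing is clipped, and the sum of the records on $J$ is $LA\mathbf1+Az$. This proves (i) when $C_1$ is large.

**Hypothesis (ii).** Fix $\theta$, and let $Y=\mathcal M(X(z))$. Put $\chi_0=0$ and $\chi_j(y)=\operatorname{sign}\partial_jP_\theta(y)$ for $j\ge1$. Define $\zeta=Q(z-\mu)$ and $f_i(y)=w_i^\top\Sigma^{-1}\chi(y)$. The gradient of $\log\pi_\theta(z)$ in $\mu$ is $\zeta-\mathbb E\zeta$, so
$$\sum_j\|\partial_jP_\theta\|_1=\sum_iq_i\operatorname{Cov}(f_i(Y),\zeta_i).\tag5$$
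For every $y$ we have $\sum_iq_if_i(y)^2=\chi(y)^\top\Sigma^{-1}\chi(y)\le m/\sigma^2$. Also $\sum_iq_i\|\Sigma^{-1}w_i\|_2^2=\operatorname{tr}\Sigma^{-1}\le m/\sigma^2$. Hence
$$\sum_iq_i\sqrt{\mathbb Ef_i(Y)^2}\le\frac{\sqrt m}\sigma,\qquad\sum_iq_i\|f_i\|_\infty\le\frac m\sigma.\tag6$$

Fix $i$, write $\kappa=Q_{ii}$, and let
$$\Lambda=\pi_\theta(z-e_i)/\pi_\theta(z)=e^{\zeta_i-\kappa/2}.$$
Then $\mathbb E\Lambda=1$ and $\mathbb E[\Lambda f_i(Y)]=\mathbb Ef_i(\mathcal M(X(z+e_i)))$. So (1) gives
$$|\operatorname{Cov}(f_i(Y),\Lambda)|\le2\varepsilon\,\mathbb E|f_i(Y)|+2\delta\|f_i\|_\infty.$$

It remains to replace $\Lambda$ by $\log\Lambda$. For every integer $a$, the ratio $\pi_\theta(z-ae_i)/\pi_\theta(z)$ has mean $1$. This gives $\mathbb E\Lambda^a=e^{a(a-1)\kappa/2}$. Since $0\le\Lambda-1-\log\Lambda\le(\Lambda-1)^2/\Lambda$,
$$\mathbb E(\Lambda-1-\log\Lambda)^2\le\mathbb E\frac{(\Lambda-1)^4}{\Lambda^2}=(e^\kappa-1)^2(e^\kappa+2)=O(\varepsilon^2).$$
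By Cauchy–Schwarz,
$$|\operatorname{Cov}(f_i(Y),\zeta_i)|\le C\varepsilon\sqrt{\mathbb Ef_i(Y)^2}+2\delta\|f_i\|_\infty.$$
Using (6) and $\delta\le\varepsilon/\sqrt m$, the sum (5) is $O(\varepsilon\sqrt m/\sigma)=O(c_1m/g)$. This proves (ii) when $c_1$ is small. □

*Proof of Theorem 4.4(a).* The bound is nonpositive if $\Gamma_r=0$. It is also nonpositive if $\varepsilon>1/\log d$, because $\Gamma_r\le\gamma_2$.

Otherwise, apply Lemma D.2 with parameter $4000(s+1)$. It gives $m\ge1000(s+1)$ candidates with $\sigma\sqrt m=\Omega(\Gamma_r/\log d)$. Let $g$ be as in Lemma E.2. If the condition of that lemma holds, then Lemma C.3 forces error at least $g/4$, because $s<(m-1)/500$. Whether or not it holds, the error is therefore at least
$$\tfrac14\Big(g-C_1\gamma_2(W)\sqrt{\log(d)/\varepsilon}\Big),$$
which is the claimed bound. □

*Proof of Corollary 4.5.* Take $r=8000(s+1)$. For $\varepsilon\le c/\log^3d$ with $c$ small, Theorem 4.4(a) and (4) give
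$$\gamma_2(W)=O\big(\varepsilon\log(d)\,\mathsf{OPT}_{\varepsilon,\delta}(\mathcal X,s)+\sqrt{s+1}\big).\tag7$$
Part (a) follows from (2). Part (b) follows from (3), Theorem 4.4(b) and $\Phi_1\le r+\Phi_r$, which holds because $\beta_k\le1$. □

*Proof of Corollary 4.6.* (a) Put $k=d-1$, $t=\lfloor c_2\sqrt d/\varepsilon\rfloor$ and $g=t/8$, where $c_2$ is a small constant. Let $X_\theta$ have $t$ records with independent bits, where bit $j$ has mean $p_j=\frac14+\theta_j/t\in[\frac14,\frac34]$. For large $d$, Hoeffding's inequality gives hypothesis (i) of Lemma E.1.

With $Y$ and $\chi$ as in the proof of Lemma E.2,
$$\sum_j\|\partial_jP_\theta\|_1=\frac1t\sum_{i=1}^t\mathbb Ef(x_i,Y),\qquad f(x,y)=\sum_j\chi_j(y)\frac{x_j-p_j}{p_j(1-p_j)}.$$
Let $Y'$ be the output after record $i$ is resampled. It is independent of $x_i$, so $f(x_i,Y')$ has mean $0$ and variance at most $16d/3$. Also $|f|\le4d$. Applying (1) conditionally on $x_i$ gives
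$$\mathbb Ef(x_i,Y)=O(\varepsilon\sqrt d+\delta d)=O(\varepsilon\sqrt d).$$
So hypothesis (ii) holds for small $c_2$, and Lemma C.3 applies.

(b) Under uniformly random attributes, $\Sigma=I_d$. Since $\gamma_2(W)\le\sqrt d$, the condition of Lemma E.2 holds for $\varepsilon\le c/\log d$. Apply Lemma C.3.

(c) Halfplanes cut out $d=O(B^4)$ subsets of the grid, and this set system has discrepancy $\Omega(\sqrt B)$ [27]. A matrix with $d$ rows has discrepancy $O(\gamma_2\sqrt{\log d})$ [16]. Hence $\gamma_2(W)=\Omega(\sqrt{B/\log B})$, and (7) gives the claim. □
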